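# Minimax Gaussian regression with a misspecified predictor graph

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Latent variables; minimax risk; prediction; Schur multipliers; undirected graphs.

*MSC 2020:* Primary 62J05; secondary 62C20, 62H22.

**Abstract:** Regression methods that use a graph on the predictors are meant to tolerate errors in that graph. We determine, up to constants and for every input graph, how much tolerance is possible. The setting is a well-conditioned Gaussian model with $p>n$, in which at most $a\le\sqrt p$ predictors are marginally correlated with an outcome of variance at most one. The sample size exceeds a multiple of both $a\log p$ and the size of any union of $a$ neighbourhoods. If the precision matrix is within spectral distance $\delta\le1$ of the graph, the minimax prediction risk has order $a\log(p)/n+\Psi(\delta)$. Here $\Psi$ balances the degree of a weighted enlargement of the graph against its Schur multiplier norm. A polynomial-time estimator attains this risk without knowing $a$ or $\delta$. On trees and planar graphs the error costs $\delta^2$. On the worst graph of degree $d$, it costs every estimator a further $\delta\sqrt{ad/n}$. In contrast, on any graph, up to $\sqrt a$ omitted edges per node cost only a constant factor.

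**Résumé:** Nous déterminons, à des constantes près et pour tout graphe des prédicteurs, le risque minimax de prévision lorsque ce graphe est inexact en norme spectrale. Le modèle est gaussien, bien conditionné et de grande dimension. Ses covariances marginales avec la réponse sont clairsemées, et l'échantillon est assez grand par rapport aux réunions de voisinages. Le coût de l'erreur est quadratique sur les arbres, mais peut être linéaire sur les graphes expanseurs.

## 1. INTRODUCTION

In many prediction problems the features come with a network, such as a graph of conditional dependence among brain regions or genes. That network is rarely exact. It contains spurious edges, omits weak ones and ignores unmeasured variables. An analyst therefore needs to know how much of its predictive value survives these errors.

Yu & Liu (2016) built the predictor graph into a regression penalty, giving the SRIG model. Stephenson, Ali & Darlington (2019) added a second level of sparsity, giving DSRIG, with the aim of making the method robust to errors in the graph. Their evidence for robustness was empirical, and their error bound has no term describing a wrong graph. To our knowledge, the best robustness that any method can have has not been determined.

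Here, we determine it for well-conditioned Gaussian predictors with sparse marginal covariances and $p>n$. We work in the range where $n$ is large enough to fit the active neighbourhoods by least squares, which includes the range where the DSRIG bound is small relative to the noise variance. The answer depends on how the neighbourhoods overlap. Two graphs of the same degree are equally useful when correct, yet their minimax risks can differ by a power of the degree when both are slightly wrong. The deciding quantity is a Schur multiplier norm, and optimizing it yields a minimax estimator.

Section 2 describes the error models and the estimator. Section 3 gives the minimax risk, and Section 4 evaluates it for several graph families. Section 5 discusses the limits of the results.

## 2. METHODS AND MOTIVATION

We observe $n$ independent copies of a centred normal vector $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $\Sigma=\operatorname{Cov}(X)$, $\Omega=[\omega_{ji}]=\Sigma^{-1}$ and $c=\operatorname{Cov}(X,Y)$. The regression vector is

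$$\beta=\Omega c=\sum_{i\in A_0}V^{(i)},\qquad V^{(i)}_j=c_i\omega_{ji},\tag{1}$$

where the set $A_0=\{i:c_i\ne0\}$ of *active* nodes has at most $a$ elements.

The input graph $G$ is fixed, or estimated from independent data. Let $\mathcal N_i$ contain node $i$ and its neighbours, and put

$$d=\max_i|\mathcal N_i|,\qquad \mathcal N(A)=\bigcup_{i\in A}\mathcal N_i,\qquad \nu=\max_{|A|\le a}|\mathcal N(A)|\le ad.$$

A matrix is *supported on $G$* if its $(j,i)$ entry vanishes whenever $j\notin\mathcal N_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the trace norm and $\circ$ for the entrywise product. The diagonal matrix with diagonal $x$ is $D_x$. Subvectors and submatrices are padded with zeros when needed. The minimax risk over a class $\mathcal P$ of distributions is

$$R_n(\mathcal P)=\inf_{\hat\beta}\sup_{\mathcal P}\ \mathbb E\,(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).$$

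The eigenvalues of $\Sigma$ lie in $[1/M,M]$. The constants $C,C_0,C_1,C_2$, and those hidden in $\lesssim$ and $\asymp$, depend only on $M$.

### 2.1. Earlier Work

SRIG and DSRIG restrict $V^{(i)}$ to $\mathcal N_i$ and penalize its norms. The bound of Stephenson, Ali & Darlington (2019) is $\sigma^2a(d+\log p)/n$, where $\sigma^2$ is the noise variance, multiplied by factors that depend on the design and the weights. It requires every neighbour of a true predictor to be a true predictor, a condition that we do not use. Li, Xu & Gao (2021) treated generalized linear models, and He, Ali & Darlington (2026) addressed computation. Fan, Weng & Zhou (2019) gave minimax rates for a product such as $\Omega c$ when the product itself is sparse and no graph is supplied.

Our estimator multiplies an inverse sample covariance entrywise by a mask. Masks are familiar in covariance estimation (Levina & Vershynin, 2012), and Hu & Negahban (2017) tapered local inverses to estimate bandable precision matrices. Choosing weights to balance variance against misspecification bias follows Armstrong & Kolesár (2021). Our lower bound uses the hardest-hyperrectangle idea of Donoho, Liu & MacGibbon (1990). Juditsky & Nemirovski (2018) proved related optimality results, up to logarithmic factors, in linear observation models.

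### 2.2. Errors in the Graph

False edges are allowed throughout and enter only through $G$. We consider three classes of distributions, each satisfying Assumptions (B1) and (B2) in the Appendix.

- **Confounding, $\mathcal C(\delta)$.** Some symmetric $\Omega_0$ supported on $G$ has $\|\Omega-\Omega_0\|\le\delta$.
- **Weak omitted edges, $\mathcal W(\delta)$.** The matrix $F=[\omega_{ji}1\{j\notin\mathcal N_i\}]_{j\le p,\,i\in A_0}$ has $\|F\|\le\delta$.
- **Few omitted edges, $\mathcal F(m)$.** Each column of $F$ has at most $m$ non-zero entries, of any size.

The last two classes allow the graph to be arbitrarily wrong between inactive nodes.

The first class contains the latent variable model of Chandrasekaran, Parrilo & Willsky (2012). Suppose that $G$ is correct given some unobserved, jointly normal variables, which explain at most a fraction $\rho$ of the variance of any linear combination of $X$. Then the conditional precision matrix serves as $\Omega_0$, with $\delta=M\rho/(1-\rho)$.

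In both $\mathcal C(\delta)$ and $\mathcal W(\delta)$, the part of $\beta$ that the graph fails to describe has norm $O(\delta)$. One might therefore expect the error to add $O(\delta^2)$ to the risk. This is true only for some graphs.

### 2.3. Estimation by Optimal Masking

**Definition 2.1.** *A mask for a non-empty set $A$ is a matrix $H\in\mathbb R^{p\times A}$ with $H_{ji}=1$ whenever $j\in\mathcal N_i$. Its degree and Schur multiplier norm are*

$$\deg(H)=\max_{i\in A}\sum_jH_{ji}^2,\qquad \gamma_2(H)=\max_{\|E\|\le1}\|H\circ E\|.$$

*The error profile of $G$ is*

$$\Psi(\delta)=\max_{1\le|A|\le a}\psi_A(\delta),\qquad \psi_A(\delta)=\min_{H\text{ a mask for }A}\left\{\frac{\deg(H)}n+\delta^2\gamma_2(H)^2\right\}.\tag{2}$$

We use the classical identities (see Lee, Shraibman & Špalek, 2008)

$$\gamma_2(H)=\max_{\|x\|=\|u\|=1}\|D_xHD_u\|_*=\min_{H_{ji}=\langle l_j,r_i\rangle}\ \max_j\|l_j\|\max_i\|r_i\|.\tag{3}$$

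The last expression makes $\psi_A(\delta)$ the value of a semidefinite program. Zeroing the rows outside $\mathcal N(A)$ increases neither term in Equation (2), so we take minimizers to vanish there. Considering a node of maximal degree shows that $\Psi(\delta)\ge d/n+\delta^2$, with equality at $\delta=0$.

Two masks are obvious. The indicator of $j\in\mathcal N_i$ trusts the graph completely. It has degree at most $d$, but its multiplier norm can be large. The indicator of $j\in\mathcal N(A)$ uses the graph only to choose variables, and gives $\psi_A(\delta)\le\nu/n+\delta^2$. The optimal mask can be far better than both.

Split the sample into four folds of size $h=\lfloor n/4\rfloor$. Let $\lambda=C_1\sqrt{\log(p)/n}$, with $C_1$ sufficiently large.

1. On the first fold, compute the sample cross-covariance $\hat c$. Put $A=\{i:|\hat c_i|>\lambda\}$, $u=\hat c_A$ and $U=\mathcal N(A)$. Return zero if $A$ is empty or $|U|>h/2$.
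2. On the second fold, with design matrix $\mathbf X$, compute $K=(h-|U|-1)(\mathbf X_U^T\mathbf X_U)^{-1}$.
3. For $t=1,1/2,\dots,2^{-\lceil\log_2n\rceil}$, let $H_t$ attain $\psi_A(t)$. Let $b_t$ be the projection of $(H_t\circ K_{\cdot A})u$ onto the centred ball of radius $\sqrt M$.
4. Return as $\hat\beta$ the $b_t$ with the smallest squared prediction error on the third fold.

Thus the contribution $V_j^{(i)}$ in Equation (1) is estimated by $u_iH_{ji}K_{ji}$. The procedure uses neither $a$ nor $\delta$. It runs in polynomial time, since solving each program within a factor of two affects only constants. The fourth fold is needed only in Section 3.3.

## 3. ESTIMATOR PROPERTIES

Section 3.1 shows that every mask gives a risk bound and that the absence of a good mask gives a hard subproblem. Section 3.2 combines these facts, and Section 3.3 treats the class $\mathcal F(m)$. The assumptions are listed in the Appendix and the proofs are in the Supplementary Information.

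### 3.1. Properties of Masks

**Lemma 3.1.** *Assume (B1)–(B3), and let the distribution lie in $\mathcal C(\delta)\cup\mathcal W(\delta)$. Fix a non-empty $A\subseteq A_0$, a vector $u\in\mathbb R^A$ and a mask $H$ vanishing outside the rows $U=\mathcal N(A)$. Then*

$$\mathbb E\|(H\circ K_{\cdot A})u-\Omega u\|^2\lesssim\|u\|^2\left\{\frac{\deg(H)}n+\delta^2\gamma_2(H)^2\right\}.$$

**Lemma 3.2.** *Let $1\le|A|\le a$ and $J=\mathcal N(A)\setminus A$. There exist a unit vector $u\in\mathbb R^A$ with positive entries and $J\times A$ matrices $B=B_0+E$ with the following properties. The matrix $B_0$ is supported on $G$, $\|E\|\le\delta$, every row $B_j$ of $B$ has norm at most $n^{-1/2}$, and*

$$\psi_A(\delta)\le16\|B_0u\|^2+a/n+2\delta^2.$$

In Lemma 3.2, the error $E$ cancels so much of the edge weights $B_0$ that no row of the remainder can be resolved from $n$ observations. The combined effect $B_0u$ of those edges on the coefficients can still be large.

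### 3.2. Finite Sample Minimax Risk

Our main result follows.

**Theorem 3.3.** *Assume (B1)–(B3). For every graph $G$ and every $\delta\in[0,1]$,*

$$R_n\{\mathcal C(\delta)\}\asymp\frac{a\log p}n+\Psi(\delta).\tag{4}$$

*The estimator of Section 2.3 attains the upper bound over $\mathcal C(\delta)\cup\mathcal W(\delta)$, simultaneously for all $\delta\in[0,1]$. If (B4) also holds, then $R_n\{\mathcal W(\delta)\}$ has the same order.*

The constants do not depend on the graph, and no logarithmic factor separates the two bounds. The conclusion for $\mathcal W(\delta)$ shows that the same price is paid when the omitted edge weights at the active nodes are themselves small.

### 3.3. Few Omitted Edges

When the omitted edges are few, one can search for them. Let $P_i$ be the coordinate projection onto $\mathcal N_i$. Carry out Steps 1 and 2, and on the second fold also compute $\hat\Gamma=(\mathbf X_U^T\mathbf X_U)^{-1}\mathbf X_U^T\mathbf X_{U^c}$. For a collection $T=(T_i)_{i\in A}$ of vectors, with $T_i$ supported outside $\mathcal N_i$, define

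$$b(T)=\sum_{i\in A}\left\{u_iP_iKe_i+(I-P_i\hat\Gamma)T_i\right\}.$$

Here $T_i$ holds the contributions of node $i$ along omitted edges. The term $-P_i\hat\Gamma T_i$ removes the omitted variable bias that these edges cause inside $\mathcal N_i$.

The third fold gives pilot estimates $\tilde F_i$ of the columns $F_i$, as described in Section S.4. On the fourth fold, minimize the squared prediction error of $b(T)$ subject to

$$\sum_{i\in A}\|T_i-u_i\tilde F_i\|_1\le C_2m\lambda\|u\|_1,\tag{5}$$

and project the resulting $b(T)$ onto the ball of radius $\sqrt M$. Placing an $\ell_1$ norm on individual contributions is the idea behind DSRIG. Centring it at a pilot estimate is as in transfer learning (Li, Cai & Li, 2022).

**Theorem 3.4.** *Assume (B1)–(B3), $m\ge1$ and $n\ge C_0m\log p$. For every graph $G$, this estimator has risk at most*

$$C\,\frac{a\log p+d+m\sqrt a\,\log p}{n}$$

*over $\mathcal F(m)$. Consequently, if $m\le\sqrt a+d/(\sqrt a\log p)$, then $R_n\{\mathcal F(m)\}\asymp(a\log p+d)/n$, the order for a correct graph.*

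## 4. APPLICATION TO GRAPH FAMILIES

Call a family of problems satisfying (B1)–(B3) *robust* if

$$R_n\{\mathcal C(\delta)\}=O\{(a\log p+d)/n+\delta^2\}$$

uniformly over the family and over $\delta\in[0,1]$.

**Corollary 4.1.** *A family is robust if and only if every non-empty set of at most $a$ nodes has a mask with $\deg(H)=O(a\log p+d)$ and $\gamma_2(H)=O(1)$, uniformly over the family.*

Sufficiency is immediate from Equation (4). Necessity follows on taking $\delta^2=(a\log p+d)/n$.

### 4.1. Robust Graphs

**Proposition 4.2.** *(i) If the edges of $G$ can be oriented with out-degree at most $k\ge1$, then $\Psi(\delta)\le d/n+9k\delta^2$.*

*(ii) Suppose that a collection of node sets, each of size at most $D$, covers every node and every edge, and that no node is in more than $k$ sets. Then $\Psi(\delta)\le kD/n+4^k\delta^2$.*

Part (i) covers forests ($k=1$), planar graphs ($k=3$) and scale-free graphs grown by attaching each new node to $k$ earlier ones. Large hubs are therefore compatible with robustness. Part (ii) gives robustness for disjoint cliques ($k=1$) and banded graphs ($k=2$).

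### 4.2. Fragile Graphs

**Proposition 4.3.** *(i) Every graph satisfies $\Psi(\delta)\le d/n+5\delta\sqrt{ad/n}+4\delta^2$.*

*(ii) Suppose that $G$ contains a $k$-regular bipartite subgraph with $D\ge a$ nodes on each side, whose biadjacency matrix has second singular value at most $2\sqrt k$. Then*

$$\Psi(\delta)\ge\min\left\{\frac D{4n},\ \frac{\delta^2ak}{16D}\right\}.$$

*(iii) Let $d\ge4$, and assume (B1)–(B3) with $ad$ in place of $\nu$. There is a single graph with maximal neighbourhood size $d$ for which*

$$R_n\{\mathcal C(\delta)\}\asymp\frac{a\log p+d}n+\delta\sqrt{\frac{ad}n}+\delta^2\qquad\text{for all }\delta\in[0,1].$$

For example, take $a=d$ and $\delta^2=d/n$, and ignore $\log p$. On a tree the minimax risk is $d/n$, as if the graph were correct. On the graph in part (iii) it is $d^{3/2}/n$. The loss belongs to the problem, and no change of penalty can remove it.

## 5. DISCUSSION AND FUTURE WORK

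Under Assumptions (B1)–(B3), robustness to diffuse errors is a property of the input graph, and Corollary 4.1 identifies it. It holds when the neighbourhoods can be enlarged, at little cost in degree, to a pattern with bounded multiplier norm. It can fail when they overlap as in an expander. A small number of omitted edges is harmless on every graph.

The results have limits. They treat random Gaussian designs, and the risk is scaled by the variance of the outcome. When the noise is a very small part of that variance, bounds proportional to $\sigma^2$, such as the DSRIG bound, can be smaller. We have not shown that the last term in Theorem 3.4 is necessary when it dominates. Finally, the estimator inverts a matrix of order up to $\nu$, and we do not know whether Equation (4) holds for $n<\nu$.

## APPENDIX: Assumptions

**(B1)** The vector $(X,Y)$ is centred and jointly normal, with $\operatorname{Var}(Y)\le1$. The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a known $M\ge4$.

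**(B2)** The vector $c$ has at most $a$ non-zero entries, where $a\ge1$.

**(B3)** $p>n$, $p\ge a^2$ and $n\ge C_0(\nu+a\log p)$, with $C_0$ sufficiently large.

**(B4)** $p\ge C_0a^2n^2$.

Assumption (B4) is used only in the lower bound for $\mathcal W(\delta)$.

## SUPPLEMENTARY INFORMATION: Proofs

### S.1. Proof of Lemma 3.1 and the Upper Bound in Theorem 3.3

Put $\Theta=\Sigma_{UU}^{-1}$ and $f=h-|U|\asymp n$. The inverse Wishart moments (von Rosen, 1988) are $\mathbb EK=\Theta$ and

$$\operatorname{Var}(x^TKy)=\frac{(f+1)(x^T\Theta y)^2+(f-1)(x^T\Theta x)(y^T\Theta y)}{f(f-3)}\lesssim\frac{\|x\|^2\|y\|^2}n.\tag{6}$$

Coordinate $j$ of $(H\circ K_{\cdot A})u$ is $e_j^TKy_j$, where $y_j=(H_{ji}u_i)_{i\in A}$. Since $\sum_j\|y_j\|^2\le\deg(H)\|u\|^2$, Equation (6) gives the variance term.

In either class, $\Omega_{\cdot A}=S+E$ with $S$ supported on $G$ and $\|E\|\le\delta$. The matrix $S$ vanishes outside the rows $U$. Taking rows $U$ and columns $A$ of $\Sigma\Omega=I$ therefore gives

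$$\Theta_{\cdot A}=S+\Theta\Sigma_{U\cdot}E.$$

Because $H\circ S=S$, the bias is $\{H\circ(\Theta\Sigma_{U\cdot}E)-E\}u$. Its norm is at most $\{M^2\gamma_2(H)+1\}\delta\|u\|$. As $\gamma_2(H)\ge1$, Lemma 3.1 follows.

For the theorem, note that $c^T\Omega c=\beta^T\Sigma\beta\le1$, so $\|c\|$ and $\|\beta\|$ are at most $\sqrt M$. The projection in Step 3 thus cannot increase the Euclidean error, and it bounds the loss by a constant. Events of probability $O(1/p)$ contribute $O(1/n)$ to the risk.

Bernstein's inequality gives $\|\hat c-c\|_\infty\le\lambda$ with probability $1-O(1/p)$. On this event,

$$A\subseteq A_0,\qquad |U|\le\nu,\qquad\|u-c\|^2\le4a\lambda^2,\qquad\|u\|\lesssim1.\tag{7}$$

If $A$ is empty, the loss is $O(a\lambda^2)$. Otherwise let $t$ be the smallest grid value that is at least $\delta$. If $t\le2\delta$, then $\psi_A(t)\le4\Psi(\delta)$. If not, then $t\le1/n$. In that case the indicator mask, which has $\gamma_2\le\sqrt d$ by Equation (3), gives $\psi_A(t)\le2d/n\le2\Psi(\delta)$. Lemma 3.1, applied conditionally on the first fold, yields

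$$\mathbb E\|b_t-\beta\|^2\lesssim a\lambda^2+\Psi(\delta).$$

For a candidate $b$, put $\ell(b)=(b-\beta)^T\Sigma(b-\beta)$. The excess loss $(Y-X^Tb)^2-(Y-X^T\beta)^2$ has mean $\ell(b)$. It is a product of two centred normal variables with standard deviations $\sqrt{\ell(b)}$ and $O(1)$. By Bernstein's inequality, with probability $1-O(1/p)$ its average over the third fold is within $C\lambda\sqrt{\ell(b)}$ of $\ell(b)$ for every candidate. Hence $\ell(\hat\beta)\le3\ell(b_t)+C\lambda^2$. ∎

### S.2. Proof of Lemma 3.2

If $J$ is empty, the mask with ones on $A\times A$ proves the claim. Otherwise let $\mathcal H$ be the set of $J\times A$ matrices equal to one on the edges of $G$, and put

$$\psi=\min_{H\in\mathcal H}\{\deg(H)/n+\delta^2\gamma_2(H)^2\}.$$

Appending ones on $A\times A$ turns $H\in\mathcal H$ into a mask. This adds at most $a$ to the degree and at most one to $\gamma_2$, so $\psi_A(\delta)\le2\psi+a/n+2\delta^2$. It suffices to obtain $\|B_0u\|^2\ge\psi/8$.

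For a matrix $T$ with rows $T_j$, define the norm

$$N(T)=n^{-1/2}\sum_j\|T_j\|+\delta\|T\|_*.$$

For probability vectors $s$ on $J$ and $t$ on $A$, put $\phi(H;s,t)=N(D_{\sqrt s}HD_{\sqrt t})$. This function is continuous, and convex in $H$.

It is also jointly concave in $(s,t)$. Each row term $(s_j\sum_it_iH_{ji}^2)^{1/2}$ is the geometric mean of two non-negative linear functions. For positive $s$ and $t$, the trace norm is an infimum of linear functions:

$$\|D_{\sqrt s}HD_{\sqrt t}\|_*=\inf_{H_{ji}=\langle l_j,r_i\rangle}\frac12\Big(\sum_js_j\|l_j\|^2+\sum_it_i\|r_i\|^2\Big).$$

Concavity extends to the boundary by continuity.

Maximizing the two terms of $\phi$ separately and using Equation (3) gives, for every $H\in\mathcal H$,

$$\max_{s,t}\phi(H;s,t)\ge\max\left\{\sqrt{\deg(H)/n},\ \delta\gamma_2(H)\right\}\ge\sqrt{\psi/2}.$$

By the minimax theorem (Sion, 1958), a single pair $(s,t)$ satisfies $\phi(H;s,t)\ge\sqrt{\psi/2}$ for all $H\in\mathcal H$. Average this pair with the uniform pair. By concavity and non-negativity, the new, strictly positive pair satisfies $\phi\ge\sqrt{\psi/8}$ on $\mathcal H$. Put $x=\sqrt s$ and $u=\sqrt t$.

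As $H$ ranges over $\mathcal H$, the matrix $D_xHD_u$ ranges over all matrices that agree with $xu^T$ on the edges. These represent exactly the linear extensions of the functional $B_0\mapsto x^TB_0u$ from the subspace of matrices supported on $G$. The norm $N$ is dual to the norm with unit ball

$$\mathcal K=\{B-E:\ \max_j\|B_j\|\le n^{-1/2},\ \|E\|\le\delta\}.$$

By the Hahn–Banach theorem, the norm of the functional equals the smallest norm of an extension. Hence some $B_0\in\mathcal K$ supported on $G$ has $x^TB_0u\ge\sqrt{\psi/8}$. Since $\|x\|=1$, the lemma follows. ∎

### S.3. Proof of the Lower Bounds in Theorem 3.3

We use Assouad's lemma (Tsybakov, 2009) in the following form. Suppose that sample distributions are indexed by signs $\eta_j$, with $\beta_j=\eta_j\alpha_j$ for the indexed coordinates. If changing one sign changes the distribution by at most $1/2$ in total variation, the maximal squared Euclidean risk is at least $\sum_j\alpha_j^2/4$. The distributions may be mixtures over parameters that do not affect these coordinates. Euclidean and prediction losses are comparable by (B1).

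*Step 1: the term $a\log(p)/n$.* Take $\Omega=I$ and noise variance $1/2$. There is a set of binary vectors of weight $a$, at mutual Hamming distance at least $a/2$, with log-cardinality $\gtrsim a\log(p/a)\ge(a\log p)/2$ (Massart, 2007, Lemma 4.10). Let $\beta$ range over these vectors, multiplied by $\kappa\sqrt{\log(p)/n}$ for a small constant $\kappa$. The distributions belong to both classes. Their pairwise sample Kullback–Leibler divergences are $O(\kappa^2a\log p)$, so Fano's inequality gives $R_n\gtrsim a\log(p)/n$.

*Step 2: a hyperrectangle.* Let $|A|\le a$ and let $u\in\mathbb R^A$ be a unit vector. Let $B\in\mathbb R^{A^c\times A}$ satisfy $\|B\|\le1$, have rows of norm at most $n^{-1/2}$, and lie within spectral distance $\delta$ of a matrix supported on $G$. For a sign vector $\eta$, set

$$\Omega_\eta=\begin{pmatrix}I&\kappa B^TD_\eta\\ \kappa D_\eta B&I\end{pmatrix},\qquad c=\frac12\begin{pmatrix}u\\0\end{pmatrix},\qquad\beta_\eta=\frac12\begin{pmatrix}u\\ \kappa D_\eta Bu\end{pmatrix},$$

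with noise variance $1/2$. Then $\operatorname{Var}(Y)=3/4$, and the eigenvalues of $\Omega_\eta$ lie in $[1-\kappa,1+\kappa]$. Row signs preserve supports and spectral norms, so every distribution belongs to $\mathcal C(\delta)$.

If $\eta$ and $\eta'$ differ only at $j$, the sample Kullback–Leibler divergence is at most

$$Cn\left(\|\Omega_\eta-\Omega_{\eta'}\|_F^2+\|\beta_\eta-\beta_{\eta'}\|^2\right)\lesssim n\kappa^2\|B_j\|^2\le\kappa^2.$$

For small $\kappa$, Pinsker's inequality and Assouad's lemma give

$$R_n\{\mathcal C(\delta)\}\gtrsim\|Bu\|^2.\tag{8}$$

*Step 3: the class $\mathcal C(\delta)$.* First take $|A|=1$ and let all entries of $B$ equal $\delta/\sqrt{p-1}$, which is allowed because $p>n$. Equation (8) gives $R_n\gtrsim\delta^2$. These distributions also lie in $\mathcal W(\delta)$.

Next let $A$ attain $\Psi(\delta)$, and take $u$ and $B=B_0+E$ from Lemma 3.2. We have $\|B\|\le\sqrt{\nu/n}\le1$, so Equation (8) applies. Since $\|B_0u\|^2\le2\|Bu\|^2+2\delta^2$,

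$$\Psi(\delta)\le32\|Bu\|^2+a/n+34\delta^2\lesssim R_n\{\mathcal C(\delta)\}.$$

*Step 4: the class $\mathcal W(\delta)$.* With the same $A$, $J$, $u$ and $B$, it remains to show that $R_n\{\mathcal W(\delta)\}\gtrsim\|B_0u\|^2$. We produce the cancellation $E$ through randomly hidden nuisance directions, a device related to that of Cai & Guo (2017).

Choose disjoint blocks $Q_i$, $i\in A$, outside $\mathcal N(A)$, each of size $q=\lfloor(p-\nu)/a\rfloor$. Let $Q$ be their union. Let column $L_i$ of $L\in\mathbb R^{Q\times A}$ have entries $\pm q^{-1/2}$ on $Q_i$ and zeros elsewhere, so that $L^TL=I$. Take $\kappa=1/10$. Let $X_J$, $\zeta$, $\xi$, $Z$, $\epsilon$ and the predictors outside $A\cup J\cup Q$ be independent and standard normal. Define

$$W=\zeta+\frac{2\kappa}\delta E^TD_\eta X_J,\qquad X_Q=LW+Z,$$

$$X_A=\kappa B^TD_\eta X_J+\delta\zeta+\xi,\qquad Y=\frac{u^T\xi+\epsilon}2,$$

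where $E/\delta=0$ if $\delta=0$.

Then $c=u/2$ and $\operatorname{Var}(Y)=1/2$. The linear map from $(X_J,Z,\xi)$ to $(X_J,X_Q,X_A)$ is within $3\kappa$ of the identity, and $\zeta$ adds a covariance of norm at most two. The eigenvalues of $\Sigma$ therefore lie in $[(1-3\kappa)^2,(1+3\kappa)^2+2]\subset[1/4,4]$.

Given $X_{A^c}$, the vector $\zeta$ has mean $\frac12L^TX_Q-(\kappa/\delta)E^TD_\eta X_J$ and covariance $I/2$. Hence

$$\mathbb E(X_A\mid X_{A^c})=\kappa B_0^TD_\eta X_J+\tfrac\delta2L^TX_Q,\qquad\operatorname{Cov}(X_A\mid X_{A^c})=\tau I,$$

with $\tau=1+\delta^2/2$. The non-zero blocks of $\Omega_{\cdot A}$ are thus $I/\tau$ on $A$, $-\kappa D_\eta B_0/\tau$ on $J$ and $-\delta L/(2\tau)$ on $Q$. Only the last is off the graph, so the distribution lies in $\mathcal W(\delta)$. Moreover, $\beta_J=-\kappa D_\eta B_0u/(2\tau)$ does not depend on $L$.

Let $\mathbb P_\eta$ be the sample distribution averaged over independent uniform signs in $L$. Let $\mathbb P_\eta^0$ be the sample distribution with $X_Q$ replaced by independent standard normal noise. Condition on the $n$ copies of $(X_J,\zeta,\xi,\epsilon)$, and let $w_i\in\mathbb R^n$ collect the copies of $W_i$. With $L'$ an independent copy of $L$, the chi-squared divergence between the two conditional laws satisfies

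$$1+\chi^2=\prod_{i\in A}\mathbb E\exp\left(\|w_i\|^2\langle L_i,L_i'\rangle\right)\le\exp\Big(\sum_{i\in A}\frac{\|w_i\|^4}{2q}\Big).$$

Since $\operatorname{Var}(W_i)\le2$, we have $\mathbb E\|w_i\|^4\le12n^2$. Using $\mathrm{KL}\le\log(1+\chi^2)$, data processing and (B4),

$$\mathrm{KL}(\mathbb P_\eta,\mathbb P^0_\eta)\le6an^2/q\le1/50.$$

The total variation distance between these laws is therefore at most $1/10$.

Under $\mathbb P^0_\eta$, changing $\eta_j$ alters only the conditional mean of $X_A$ given $(X_J,Y)$, by $\pm2\kappa X_jB_j$. The conditional covariance is at least $I/2$. The sample divergence is thus at most $4\kappa^2$, and the total variation distance at most $\sqrt2\kappa$. By the triangle inequality, neighbouring laws $\mathbb P_\eta$ are within $1/2$ of each other. Assouad's lemma gives $R_n\{\mathcal W(\delta)\}\gtrsim\|B_0u\|^2$. Together with Lemma 3.2 and Steps 1 and 3, this completes the proof. ∎

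### S.4. Proof of Theorem 3.4

We use the following consequence of Theorem 1 of Raskutti, Wainwright & Yu (2010). If $\mathbf Z$ has $N$ independent centred normal rows with $k\times k$ covariance $\Lambda$, then with probability at least $1-Ce^{-N/C}$,

$$\frac{\|\mathbf Zv\|^2}N\ge\frac{v^T\Lambda v}{32}-81\max_j\Lambda_{jj}\,\frac{\log k}N\|v\|_1^2\quad\text{for all }v.\tag{9}$$

Work on the event (7), with $A$ non-empty. All further events used below hold together with probability $1-O(1/p)$. We may assume $m\sqrt a\lambda^2\le1$, since otherwise the final projection proves the bound.

*The pilot.* For $i\in A$, express the third fold in an orthonormal basis of the orthogonal complement of the columns $\mathcal N_i\setminus\{i\}$. The remaining columns then consist of $h-|\mathcal N_i|+1\ge n/8$ independent normal rows. Their precision matrix is the principal submatrix of $\Omega$ on $\{i\}\cup\mathcal N_i^c$. Its $i$th column is $\theta=\omega_{ii}e_i+F_i$, which has at most $m+1$ non-zero entries.

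Let $S$ be the sample covariance of these rows. Following Cai, Liu & Luo (2011), let $\tilde\theta$ minimize $\|\tilde\theta\|_1$ subject to $\|S\tilde\theta-e_i\|_\infty\le\lambda$, with $\tilde\theta=0$ if this is infeasible. Let $\tilde F_i$ be $\tilde\theta$ with its $i$th entry set to zero.

Each entry of $S\theta-e_i$ is a centred average of products of normal variables with variances at most $M$. By Bernstein's inequality $\theta$ is feasible. Hence $\Delta=\tilde\theta-\theta$ satisfies

$$\|\Delta\|_1\le2\sqrt{m+1}\,\|\Delta\|,\qquad\Delta^TS\Delta\le2\lambda\|\Delta\|_1.$$

Equation (9) and $n\ge C_0m\log p$ give $\|\Delta\|_1\le C_2m\lambda$. Therefore $T^*=(u_iF_i)_{i\in A}$ satisfies the constraint (5), whose radius is $r\lesssim m\sqrt a\lambda$.

*The error at $T^*$.* Put $\Gamma=\Theta\Sigma_{UU^c}$. The rows $U$ of $\Sigma\Omega=I$ give $\Omega e_i=P_i\Theta e_i+(I-P_i\Gamma)F_i$. Also, $F_i$ agrees with $\Omega e_i$ on $U^c$. Write $b^*=b(T^*)$ and $y_j=(u_i1\{j\in\mathcal N_i\})_{i\in A}$. Then

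$$(b^*-\Omega u)_j=e_j^T(K-\Theta)y_j-e_j^T(\hat\Gamma-\Gamma)\Omega y_j.$$

For fixed $z$, the vector $(\hat\Gamma-\Gamma)z$ is the least squares error in regressing $z_{U^c}^TX_{U^c}$ on $X_U$. It is centred, with covariance at most $M\|z\|^2\Theta/(f-1)$. Combining this with Equation (6), the bound $\sum_j\|y_j\|^2\le d\|u\|^2$ and Equation (7), we obtain

$$\mathbb E\|b^*-\beta\|^2\lesssim d/n+a\lambda^2.\tag{10}$$

*The last fit.* Let $\hat T$ be the constrained minimizer, and write $w=b(\hat T)-b^*=\Phi(\hat T-T^*)$. Then $\|\hat T-T^*\|_1\le2r$. The matrix $\Phi$ has at most $p^2$ columns, each of the form $(I-P_i\hat\Gamma)e_l$. Their norms are $O(1)$, because on the second fold every design column has norm $O(\sqrt n)$ and the smallest singular value of $\mathbf X_U$ is $\gtrsim\sqrt n$.

Condition on the first three folds. On the fourth, the optimality of $\hat T$, and Bernstein's inequality applied to each column of $\Phi$, give

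$$\frac{\|\mathbf Xw\|^2}h\le\frac2h(\mathbf Y-\mathbf Xb^*)^T\mathbf Xw\le2(\beta-b^*)^T\Sigma w+Cr\lambda(1+\|b^*-\beta\|).$$

Equation (9), applied to $\mathbf X\Phi$, bounds the left side below by $w^T\Sigma w/32-Cr^2\lambda^2$. As $r\lambda\lesssim1$, it follows that

$$w^T\Sigma w\lesssim\|b^*-\beta\|^2+r\lambda.$$

Equation (10) now gives the upper bound. The last assertion follows from Theorem 3.3, since $\mathcal C(0)\subseteq\mathcal F(m)$ and $\Psi(0)=d/n$. ∎

### S.5. Proofs of Propositions 4.2 and 4.3

*Proposition 4.2.* By Equation (3), a binary matrix with at most $k$ ones in each row, or in each column, has $\gamma_2\le\sqrt k$ (see Davidson & Donsig, 2007). In part (i), the indicator mask is a submatrix of $I+O+O^T$, where $O$ has at most $k$ ones per row. It has degree at most $d$ and $\gamma_2\le3\sqrt k$.

In part (ii), let $H_{ji}$ indicate that $i$ and $j$ share a set, so that $\deg(H)\le kD$. Inclusion–exclusion over non-empty subcollections $\mathcal T$ gives

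$$H_{ji}=\sum_{\mathcal T}(-1)^{|\mathcal T|+1}\,1\{j\in\cap\mathcal T\}\,1\{i\in\cap\mathcal T\}.$$

Each node lies in fewer than $2^k$ of these intersections. Equation (3) gives $\gamma_2(H)\le2^k$. ∎

*Proposition 4.3.* Part (i) is clear for $\delta=0$. For $\delta>0$, put $k=\max\{1,\delta^{-1}\sqrt{ad/n}\}$. At most $ad/k$ rows of the indicator mask have more than $k$ ones. Replace these rows by rows of ones. The resulting mask has degree at most $d+ad/k$ and $\gamma_2\le\sqrt k+1\le2\sqrt k$, which gives the bound.

For part (ii), let $A$ consist of $a$ nodes on one side, and restrict any mask $H$ to the rows on the other side. The corresponding $D\times a$ part of the biadjacency matrix is $(k/D)\mathbf 1\mathbf 1^T+\Xi$, with $\|\Xi\|\le2\sqrt k$. Summing $H$ over its $ak$ edges gives

$$ak=\frac kD\mathbf 1^TH\mathbf 1+\mathbf 1^T(H\circ\Xi)\mathbf 1\le ak\sqrt{\frac{\deg(H)}D}+2\gamma_2(H)\sqrt{akD}.$$

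One of the two terms is at least $ak/2$. Hence $\deg(H)\ge D/4$ or $\gamma_2(H)^2\ge ak/(16D)$.

For part (iii), put $k=d-1$. Marcus, Spielman & Srivastava (2015) proved that every $k$-regular bipartite graph has a 2-lift whose new eigenvalues are at most $2\sqrt{k-1}$ in absolute value. Starting from the complete bipartite graph, this gives graphs with the spectral property in part (ii) for every $D=2^lk$. Let $G$ be their disjoint union over $D\le ad$, completed by isolated nodes. The union uses at most $4ad\le p$ nodes.

Put $D^*=\delta\sqrt{adn}$. If $D^*<2\max(a,d)$, then $\delta\sqrt{ad/n}\le2(a+d)/n$. If $D^*>ad$, then $\delta\sqrt{ad/n}\le\delta^2$. Otherwise some component has $D\in(D^*/2,D^*]$, and part (ii) gives $\Psi(\delta)\gtrsim\delta\sqrt{ad/n}$. Theorem 3.3, part (i) and $\Psi(\delta)\ge d/n+\delta^2$ complete the proof. ∎
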